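\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\Lip}{\mathrm{Lip}_d}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\m}{\bm{m}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1:} #2\par\smallskip}
\newcommand{\case}[2]{\par\medskip\noindent\textbf{Case #1:} #2\par\smallskip}

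\title{Deep Network Approximation in $L^p$ Characterized by Number of Neurons and Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how the $L^p([0,1]^d)$-approximation power of ReLU feed-forward neural networks (FNNs) depends on $d$, for $1\le p<\infty$. Let the width be $N\ge Cd$ and the depth be $L\ge C$, with $C$ an absolute constant, and put $t=\ln(NL)$ and $q=\min\{p,d\}$. Every continuous $f$ with Euclidean modulus of continuity $\omega_f$ is approximated within $C\omega_f\big(q\,d^{-1/2}(NL)^{-2/d}\big)$ if $t\ge d$, and within $C\omega_f\big(q\sqrt{\ln(ed/t)/t}\big)$ if $t<d$. These rates are optimal up to factors $Ct^{1/d}$ and $C\sqrt q$, respectively. For a range of polynomial sizes we find the exact limit. If $p$ is fixed, $N/d\to\infty$, and $NL=d^{a+o(1)}$ with $k<a<k+\frac12$ and $k\in\N^+$, then the worst error for $1$-Lipschitz functions tends to $\gamma_p/(\pi\sqrt{2k+1})$, where $\gamma_p$ is the $L^p$-norm of a standard Gaussian variable. The proof rests on a sharp structure theorem, which approximates every Lipschitz function by a function of boundedly many low-degree polynomials. As a consequence, for fixed $p\ge2$ and small $\varepsilon$, two hidden layers approximate all $1$-Lipschitz functions within $\varepsilon$ using $d^{\calO(p/\varepsilon^2)}$ neurons as $d\to\infty$. Linear methods, and one hidden layer with weights bounded by the size, need size $d^{\Omega(p^2/\varepsilon^2)}$.
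\end{abstract}

\section{Introduction}

Neural network approximation began with density theorems for one hidden layer \cite{Cybenko,Hornik}, and it now offers precise rates for deep ReLU FNNs. Yarotsky \cite{Yarotsky} found the optimal rate for continuous functions in terms of the number of parameters. Shen, Yang, and Zhang \cite{SYZ} asked for an explicit formula that tells whether a given width and depth suffice for a given accuracy. They proved that width $\calO(N+d)$ and depth $\calO(L)$ give
\begin{equation}\label{eq:SYZ}
\|f-\phi\|_{L^p([0,1]^d)}\le 19\sqrt d\,\omega_f\big((NL)^{-2/d}\big),\qquad 1\le p<\infty,
\end{equation}
where $\omega_f$ is the modulus of continuity of $f$ in the Euclidean metric. For fixed $d$, this rate has since been sharpened by a logarithm \cite{SYZ2} and extended to smooth functions \cite{LSYZ,Siegel,Nagler}.

These results are designed for fixed $d$ and growing $NL$. In applications, however, $NL$ is far below $e^d$, and then $(NL)^{-2/d}$ is close to $1$. The usual response is to assume more structure, such as a Barron condition \cite{Barron} or a low-dimensional domain \cite{SYZ,NaglerLanger}. This leaves the question of \cite{SYZ} unanswered for general continuous functions in \textbf{high dimensions}.

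The closest earlier work concerns $p=2$, where orthogonal expansions are available. Hsu, Sanford, Servedio, and Vlatakis-Gkaragkounis \cite{HSSV} determined, up to a polynomial, how many random ReLU neurons approximate a Lipschitz function in $L^2$. K\"uhn, Mayer, and Ullrich \cite{KMU} found the dependence on $d$ of linear approximation of Sobolev functions in $L^2$. Bizeul and Klartag \cite{BK} estimated the $L^2$-entropy of Lipschitz functions for log-concave measures. For $p=2$, the orders of magnitude in our first theorem are the ones that appear in \cite{HSSV,KMU}. We treat all finite $p$ and networks of arbitrary depth, and we find that for large $p$ the optimal approximation is necessarily nonlinear.

The paper makes the following contributions.
\begin{enumerate}
\item Upper bound: Theorem \ref{thm:main} gives a rate that is explicit in $d$, $N$, $L$, and $p$. For exponentially large networks, the factor $\sqrt d$ in \eqref{eq:SYZ} becomes $\min\{p,d\}/\sqrt d$.
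\item Lower bound: Theorem \ref{thm:lower} shows that this rate is nearly optimal, with no restriction on the weights.
\item Exact limit: Theorem \ref{thm:exact} computes the limiting error for a range of polynomial sizes. It follows from a structure theorem for Lipschitz functions, Theorem \ref{thm:structure}.
\item Role of depth: Theorem \ref{thm:depth} shows that a second hidden layer divides the exponent of $d$ by at least a constant times $p$, for the Lipschitz class as a whole. The comparison is with linear methods and with shallow networks of polynomially bounded weights.
\end{enumerate}

Throughout the paper, $t=\ln(NL)$, $q=\min\{p,d\}$, and $\ell=\ln(ed/t)$.

\begin{theorem}\label{thm:main}
There are absolute constants $C_0,C$ with the following property. Given $d\in\N^+$, $p\in[1,\infty)$, $N\ge C_0d$, $L\ge C_0$, and $f\in C([0,1]^d)$, there exists a ReLU FNN $\phi$ with width $N$ and depth $L$ such that
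\[
\|f-\phi\|_{L^p([0,1]^d)}\le C\,\omega_f(R),\qquad
R=\begin{cases}
\dfrac{q}{\sqrt d}\,(NL)^{-2/d}, & t\ge d,\\[8pt]
\min\big\{\sqrt q,\ q\sqrt{\ell/t}\,\big\}, & t<d.
\end{cases}
\]
\end{theorem}

For Lipschitz functions and small errors, this saves a factor $(cd/q)^{d/2}$ in the number of neurons compared with \eqref{eq:SYZ}. Up to absolute constants, the rate is optimal within a factor $t^{1/d}$ if $t\ge d$, and within a factor $\min\{\sqrt q,\sqrt\ell\}$ if $t<d$. Note that $t^{1/d}\le e$ unless $NL$ is doubly exponential in $d$.

A constant function already approximates a $1$-Lipschitz function within $\sqrt q$, by concentration of measure. The next theorem says how much polynomially many neurons add to this. Let $\Lip$ be the set of $1$-Lipschitz functions on $[0,1]^d$, let $\NN(N,L)$ be the set of ReLU FNNs with width $N$ and depth $L$, and put
\[
E_p(d,N,L)=\sup_{f\in\Lip}\ \inf_{\phi\in\NN(N,L)}\|f-\phi\|_{L^p([0,1]^d)},\qquad \gamma_p=(\E|Z|^p)^{1/p},
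\]
where $Z$ is a standard Gaussian variable.

\begin{theorem}\label{thm:exact}
Fix $p\in[1,\infty)$ and $a>1$. Let $d\to\infty$ with $N/d\to\infty$, $L\ge4$, and $NL=d^{a+o(1)}$. Then
\[
\frac{\gamma_p}{\pi\sqrt{\lfloor2a\rfloor+1}}\le\liminf E_p(d,N,L)\le\limsup E_p(d,N,L)\le\frac{\gamma_p}{\pi\sqrt{2\lceil a\rceil-1}}.
\]
In particular, if $k<a<k+\frac12$ for some $k\in\N^+$, then $E_p(d,N,L)\to\gamma_p/(\pi\sqrt{2k+1})$.
\end{theorem}

Thus, for small fixed $\varepsilon$, the critical exponent $a$ for accuracy $\varepsilon$ is within $\frac12$ of $\gamma_p^2/(2\pi^2\varepsilon^2)$. It is of order $p/\varepsilon^2$, since $\gamma_p$ is of order $\sqrt p$. Our last theorem shows that composition is responsible for this order.

\begin{theorem}\label{thm:depth}
Fix $k\in\N^+$ and $p\in[1,\infty)$. Bounds on the size of parameters below do not apply to the output bias.
\begin{enumerate}[(i)]
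\item For any $\eta>0$ there is $B=B(k,p,\eta)$ with the following property. For all $d$ and $f\in\Lip$, there is a ReLU FNN $\phi$ with two hidden layers, at most $Bd^k$ neurons, and at most $Bd^k$ nonzero parameters, all bounded by $B$, such that
\[
\|f-\phi\|_{L^p([0,1]^d)}\le\frac{\gamma_p}{\pi\sqrt{k+1}}+\eta .
\]
\item Let $p\ge2$. Let $\calF_d$ be either a linear subspace of $L^p([0,1]^d)$ of dimension at most $d^k$, or the set of ReLU FNNs with one hidden layer, at most $d^k$ neurons, and parameters bounded by $d^k$. Then, for an absolute constant $c>0$,
\[
\liminf_{d\to\infty}\ \sup_{f\in\Lip}\ \inf_{\phi\in\calF_d}\|f-\phi\|_{L^p([0,1]^d)}\ge c\min\big\{\sqrt p,\ p/\sqrt k\big\}.
\]
\end{enumerate}
\end{theorem}

Depth separations such as \cite{ES,Daniely,Product} exhibit particular targets that are easy for two hidden layers and hard for one. In Theorem \ref{thm:depth}, the deeper networks attain the smaller exponent for \emph{every} Lipschitz target.

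Section \ref{sec:cont} derives Theorem \ref{thm:main} from an auxiliary result, Theorem \ref{thm:aux}, and establishes the lower bound. Section \ref{sec:aux} proves Theorem \ref{thm:aux}. Section \ref{sec:poly} derives Theorems \ref{thm:exact} and \ref{thm:depth} from the structure theorem, whose proof occupies Section \ref{sec:structure}. Section \ref{sec:conclusion} lists what remains open.

\section{Approximation of continuous functions}\label{sec:cont}

After fixing notation, we prove Theorem \ref{thm:main} from Theorem \ref{thm:aux} and then discuss its optimality.

\subsection{Notations}

\begin{itemize}
\item The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$-norm, and $\dist_p$ for the $L^p$-distance. The measure is Lebesgue measure on $[0,1]^d$ unless another is named. The conjugate exponent of $p$ is $p'$.
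\item Width $N$ and depth $L$ mean at most $L$ hidden layers with at most $N$ neurons each. Two neurons carry a real number through a layer.
\item We write $\sigma(y)=\max\{0,y\}$ and $[y]_M=\max\{-M,\min\{y,M\}\}$. A \emph{ramp} is a function $\sigma(A(\x))-\sigma(A(\x)-1)$ with $A$ affine. It takes values in $[0,1]$.
\item $\bm Z$ is a standard Gaussian vector and $\Phi$ is the standard Gaussian distribution function.
\item Put $c_0=1$ and $c_j(y)=\sqrt2\cos(j\pi y)$ for $j\ge1$. The functions $e_{\m}(\x)=\prod_ic_{m_i}(x_i)$, $\m\in\{0,1,2,\dots\}^d$, form an orthonormal basis with $-\Delta e_{\m}=\pi^2|\m|^2e_{\m}$. The coefficients of $g$ are $\hat g(\m)$, and $|\m|_0$ is the size of the support of $\m$. Let $V_k=\operatorname{span}\{e_{\m}:|\m|^2\le k\}$.
\item The \emph{pseudo-dimension} of a class $\calF$ is the VC dimension of the sets $\{(\x,y):\phi(\x)>y\}$, $\phi\in\calF$. For $N\ge\max\{d,2\}$, that of $\NN(N,L)$ is at most $CN^2L^2\ln(NL)$ by \cite{BHLM}.
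\end{itemize}

We also use three standard facts.
\begin{enumerate}[(F1)]
\item If $F:\R^n\to\R$ is $1$-Lipschitz, then $\|F(\bm Z)-\E F(\bm Z)\|_r\le\gamma_r\le\sqrt r$ for $r\ge1$. Indeed, this variable is a Brownian motion stopped no later than time $1$ \cite{CIS}. Applying the contraction $\Phi$ to each coordinate gives $\|f-\int f\|_r\le\min\{\gamma_r,\sqrt d\}$ for $f\in\Lip$.
\item For $g\in V_\kappa$ and $r<\infty$, we have $\|g\|_r\le C(\kappa,r)\|g\|_2$, uniformly in $d$. This is hypercontractivity, which follows from the logarithmic Sobolev inequality on the cube \cite{BGL}.
\item For measurable $A\subseteq\R^d$ and $\tau,r>0$, the function $\x\mapsto[\tau\Phi^{-1}(\PP(\x+\tau\bm Z\in A))]_r$ is $1$-Lipschitz \cite{Salman}.
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:main}}

The construction in \cite{SYZ} approximates $f$ by a constant on each small cube. We spend $C^d$ coefficients on each cube instead. This changes the side length by only a constant factor, but it reduces the local error by a factor $d/q$. The local approximation is supplied by the following theorem, which is proved in Section \ref{sec:aux}.

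\begin{theorem}\label{thm:aux}
Let $1\le k\le d$ be integers, $p\in[1,\infty)$, and $D=\lceil(4ed/k)^k\rceil$. There are ramps $\rho_1,\dots,\rho_{D^3}$ and numbers $M_1,\dots,M_k\ge0$ such that every $f\in\Lip$ with $\int f=0$ satisfies
\[
\Big\|f-\sum_{j=1}^k\Big[\sum_\nu a_{j\nu}\rho_\nu\Big]_{M_j}\Big\|_p\le\frac{15q}{\sqrt k}
\]
for some coefficients $a_{j\nu}\in[-1,1]$.
\end{theorem}

The next lemma collects the tools that we take from \cite{SYZ}.

\begin{lemma}\label{lem:SYZ}
Let $N_0,L_0\in\N^+$ and $K=\lfloor N_0^{1/d}\rfloor^2\lfloor L_0^{2/d}\rfloor$, so that $\frac18(N_0L_0)^{2/d}\le K\le(N_0L_0)^{2/d}$. Let $\bbeta$ range over $\{0,\dots,K-1\}^d$. Each of the following is implemented with width $C(N_0+d)$ and depth $CL_0$.
\begin{enumerate}[(i)]
\item A map equal to $\bbeta$ on each cube $(\bbeta+[0,1]^d)/K$, outside a set of arbitrarily small measure, called the trifling region.
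\item Given $f\in\Lip$, a function $\phi_0$ with $|f(\bbeta/K)-\phi_0(\bbeta/K)|\le18\sqrt d/K$ for all $\bbeta$.
\item Any function $\theta(\bbeta)$ with values in $\{0,1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (i) and (ii) follow from Proposition 3.1 and Theorem 2.1 of \cite{SYZ}, since $dN_0^{1/d}\le N_0+d$. Proposition 3.2 of \cite{SYZ} fits, within error $1$, any nonnegative sequence with at most $N_0^2(3L_0)^2$ terms and increments in $[-1,1]$. Number the indices by $i=\sum_l\beta_lK^{l-1}$, and apply that proposition to the concatenation of the blocks $\theta_i\cdot(0,1,2,3,2,1)$. The resulting network is at least $2$ at position $6i+3$ if $\theta_i=1$, and at most $1$ there if $\theta_i=0$. One ramp recovers $\theta_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\Lambda=\omega_f(R)/R$ and $\tilde f(\x)=\min_{\y}\{f(\y)+\Lambda|\x-\y|\}$. This function is $\Lambda$-Lipschitz. Since $\omega_f(u)\le(1+u/R)\omega_f(R)$, we have $0\le f-\tilde f\le\omega_f(R)$. It therefore suffices to obtain the error $CR$ for $f\in\Lip$. We distinguish two cases, using an absolute constant $C_1\ge1$ that is fixed in the second.

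\case{1}{$t\le C_1d$.}
By (F1), a constant function gives the error $\sqrt q$. Put $t'=\min\{t,d\}$ and $\ell'=\ln(ed/t')$. As $(NL)^{-2/d}\ge e^{-2C_1}$, it remains to obtain the error $Cq\sqrt{\ell'/t'}$.

Let $k=\lfloor\vartheta t'/\ell'\rfloor$, where the constant $\vartheta\in(0,1)$ satisfies $\vartheta(2+\ln(4/\vartheta))\le\frac14$. If $k=0$, the constant function suffices. Otherwise $k\ln(4ed/k)\le t'/4$, because $y\ln(4ed/y)$ increases on $(0,d]$. Theorem \ref{thm:aux}, applied to $f-\int f$, gives the required error with $2D^3\le16(NL)^{3/4}$ neurons for the ramps. We evaluate these neurons in groups of at most $N/2$ per layer, while $\calO(d)$ further neurons carry $\x$ and the $k$ running sums. One more layer performs the clipping. This fits in width $N$ and depth $L$ if $C_0$ is large.

\case{2}{$t>C_1d$.}
Take $K$ and $\phi_0$ from Lemma \ref{lem:SYZ}, with $N_0,L_0$ to be chosen. Let $\bar f_{\bbeta}$ be the mean of $f$ on the cube with index $\bbeta$. Then $b_{\bbeta}=K(\bar f_{\bbeta}-\phi_0(\bbeta/K))$ satisfies $|b_{\bbeta}|\le19\sqrt d$. Apply Theorem \ref{thm:aux} with $k=d$ to each function $\y\mapsto K(f((\bbeta+\y)/K)-\bar f_{\bbeta})$. The function defined cube by cube as
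\begin{equation}\label{eq:local}
\phi_0(\bbeta/K)+\frac1K\Big(b_{\bbeta}+\sum_{j=1}^d\Big[\sum_\nu a_{\bbeta j\nu}\,\rho_\nu(K\x-\bbeta)\Big]_{M_j}\Big)
\end{equation}
is within $15q/(K\sqrt d)$ of $f$ in $L^p$. Here $D=\lceil(4e)^d\rceil$. Rounding all $b_{\bbeta}$ and $a_{\bbeta j\nu}$ to $\calO(d)$ bits therefore adds at most $2/(K\sqrt d)$ to the error.

After rounding, $b_{\bbeta}$ and the inner sums in \eqref{eq:local} are fixed linear combinations of at most $S=C_2^d$ products $\theta(\bbeta)\rho(K\x-\bbeta)$. Here $C_2$ is an absolute integer, $\theta$ is binary, and $\rho$ is a ramp, possibly the constant $1$. Since $\theta\rho=\sigma(\theta+\rho-1)$, each product is computed by a module of width $CN_0$ and depth $CL_0$. The width has no term $d$ because the network in Lemma \ref{lem:SYZ}(iii) reads only one linear function of $\bbeta$.

We compute $\bbeta$ and $\phi_0(\bbeta/K)$ first. We then run the modules in $S_2$ consecutive groups of $S_1$ each, carrying $\x$, $\bbeta$, and the running sums. For an absolute constant $C_3$, this requires width $C_3\max\{S_1N_0,d\}$ and depth $C_3S_2L_0$. With $n=\lfloor N/C_3\rfloor$ and $l=\lfloor L/C_3\rfloor$, choose
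\[
S_1=\min\{S,n\},\quad S_2=\lceil S/S_1\rceil,\quad N_0=\lfloor n/S_1\rfloor,\quad L_0=\lfloor l/S_2\rfloor.
\]
For large $C_0$ and $C_1$, we have $n\ge d$, $l\ge1$, and $nl\ge2S$. Hence $L_0\ge1$ and $N_0L_0\ge nl/(8S)$, which gives $K\ge c(NL)^{2/d}$.

Finally, clip the output to the range of $f$. This does not increase the error, and the contribution of the trifling region now tends to zero with its measure. The total error is at most $Cq/(K\sqrt d)\le CR$.
\end{proof}

\subsection{Optimality of Theorem \ref{thm:main}}

\begin{theorem}\label{thm:lower}
Let $d,p,N,L$ be as in Theorem \ref{thm:main}, and let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing and concave with $\omega(0)=0$. There is $f\in C([0,1]^d)$ with $\omega_f\le\omega$ such that
\[
\dist_p\big(f,\NN(N,L)\big)\ge c\,\omega(R'),\qquad
R'=\begin{cases}
\dfrac{q}{\sqrt d}\,(N^2L^2t)^{-1/d}, & t\ge d,\\[8pt]
\min\big\{\sqrt q,\ \sqrt{q(q+\ell)/t}\,\big\}, & t<d.
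\end{cases}
\]
\end{theorem}

The proof uses random test functions that correlate with some Lipschitz function but with no network. The next lemma turns such correlations into lower bounds.

\begin{lemma}\label{lem:test}
Let $\nu$ be a probability measure, and let $\calF\subseteq L^p(\nu)$ have pseudo-dimension at most $P$, with $P\ge1$. Let $G_\xi=\sum_i\xi_i\varphi_i$ be a finite sum with $\|G_\xi\|_2^2\le\mu|\xi|^2$ for all $\xi$. Let $\psi$ be bounded, odd, and $1$-Lipschitz, and let $f_\xi$ be a measurable family with $|f_\xi|\le r$. Put $\mathcal D=\sup_\xi\dist_p(f_\xi,\calF)$. For standard Gaussian $\xi$,
\begin{equation}\label{eq:test}
\E\int f_\xi\,\psi(G_\xi)\,d\nu\le\mathcal D\,\|\psi(G_\xi)\|_{L^{p'}(\PP\otimes\nu)}+Cr\sqrt{\mu P}.
\end{equation}
In particular, let $|\psi|\le1$ and $\beta=\E\int|\psi(G_\xi)|\,d\nu$. If the left side of \eqref{eq:test} is at least $r\beta/2$ and $\mu P\le c\beta^2$, then $\mathcal D\ge r\beta^{1/p}/4$.
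\end{lemma}

\begin{proof}
Put $X_\phi=\int[\phi]_r\psi(G_\xi)\,d\nu$. As $|f_\xi-[\phi]_r|\le|f_\xi-\phi|$, H\"older's inequality reduces \eqref{eq:test} to $\E\sup_\phi X_\phi\le Cr\sqrt{\mu P}$.

As a function of $\xi$, the difference $X_\phi-X_{\phi'}$ is odd and has Lipschitz constant at most $\sqrt\mu\,\|[\phi]_r-[\phi']_r\|_2$. By Gaussian concentration, $X$ is a centered process with sub-Gaussian increments in this metric. The clipped class is covered by $(Cr/\epsilon)^{CP}$ balls of radius $\epsilon\le2r$ in $L^2(\nu)$ \cite{Haussler}. Dudley's inequality \cite{Vershynin} gives
\[
\E\sup_\phi X_\phi\le C\sqrt\mu\int_0^{2r}\sqrt{P\ln(Cr/\epsilon)}\,d\epsilon\le Cr\sqrt{\mu P}.
\]
The last assertion follows because the $L^{p'}$-norm in \eqref{eq:test} is at most $\beta^{1/p'}$.
\end{proof}

The first family of test functions lives on many well-separated sets. We obtain the sets by carving out random balls, as in \cite{CCGGP}.

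\begin{proposition}\label{prop:balls}
Let $\nu$ be a probability measure on $\R^d$ whose marginal on the first $n$ coordinates has a density bounded by $1$. Let $\calF\subseteq L^p(\nu)$ have pseudo-dimension at most $P$, with $P\ge1$. There exist $r\ge c\min\{p,n\}\,n^{-1/2}P^{-1/n}$ and a $1$-Lipschitz $f$ with $|f|\le r$ and $\dist_p(f,\calF)\ge cr$.
\end{proposition}

\begin{proof}
Put $u=\min\{p,n\}$ and $\mu=A^{-n}P^{-1}$ for a large absolute constant $A$. A ball of volume $\mu$ in $\R^n$ has radius $\varrho\ge c\sqrt n\,\mu^{1/n}$. Let $r=u\varrho/(4n)$.

Take a Poisson process of intensity $1/\mu$ in $\R^n$. For each of its points $\bm z$, let $A_{\bm z}$ consist of the points within $\varrho-2r$ of $\bm z$ and farther than $\varrho$ from every other point of the process. These sets have volume at most $\mu$ and mutual distances at least $2r$. A fixed point lies in their union with probability $e^{-1}(1-u/(2n))^n\ge e^{-2u}$. Hence some realization has finitely many such sets $A_i$ with total $\nu$-measure at least $e^{-3u}$, where we regard the $A_i$ as cylinders in $\R^d$.

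Apply Lemma \ref{lem:test} with
\[
G_\xi=\sum_i\xi_i1_{A_i},\qquad\psi(y)=[y]_1,\qquad f_\xi=\sum_i\operatorname{sign}(\xi_i)\,\sigma\big(r-\dist(\cdot,A_i)\big).
\]
The summands of $f_\xi$ are nonzero on disjoint sets, so $f_\xi$ is $1$-Lipschitz. The left side of \eqref{eq:test} equals $r\beta$, and $\beta\ge\frac12e^{-3u}$. For large $A$ we have $\mu P\le c\beta^2$. Thus $\mathcal D\ge r\beta^{1/p}/4\ge cr$.
\end{proof}

The second family is a smooth Gaussian field. Given such a field $G_\xi$ on $\R^d$, define
\begin{equation}\label{eq:smooth}
\Theta_\xi(\x)=\PP_{\bm Z}\big(G_\xi(\x+\tau\bm Z)>0\big),\qquad f_\xi=\big[\tau\Phi^{-1}(\Theta_\xi)\big]_r .
\end{equation}
By (F3), $f_\xi$ is $1$-Lipschitz for every $\xi$.

\begin{proposition}\label{prop:field}
There is an absolute constant $C_4$ with the following property. Let $1\le k\le d$ be integers, and let $\calF\subseteq L^p([0,1]^d)$ have pseudo-dimension at most $P$, where $P\ge1$ and $P(k/d)^{k/2}\le e^{-C_4q}$. Then, for $r=\frac1{100}\sqrt{q/k}$, there is $f\in\Lip$ with $|f|\le r$ and $\dist_p(f,\calF)\ge cr$.
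\end{proposition}

\begin{proof}
The trigonometric polynomial $\Sigma(\x)=\big(\frac1d\sum_i\cos2\pi x_i\big)^k$ has nonnegative Fourier coefficients. So $\Sigma(\x-\y)$ is the covariance of a finite Gaussian sum $G_\xi$ of variance $1$. The norm of its covariance operator is at most $\|\Sigma\|_1$. By Khintchine's inequality we may therefore take $\mu=(k/d)^{k/2}$.

Use \eqref{eq:smooth} with $\tau=1/(100\sqrt k)$, so that $r=\tau\sqrt q$. Except with probability $e^{-50d}$, we have $|\bm Z|\le11\sqrt d$, and then
\[
\Sigma(\tau\bm Z)\ge(1-242\pi^2\tau^2)^k\ge1/\sqrt2 .
\]
Condition on $G_\xi(\x)=y\ge10\sqrt q$. For fixed $\bm Z$, the value $G_\xi(\x+\tau\bm Z)$ is Gaussian with mean $y\Sigma(\tau\bm Z)$ and variance $1-\Sigma(\tau\bm Z)^2$. Hence $1-\Theta_\xi(\x)$ has conditional mean at most $2e^{-50q}$. With conditional probability at least $\frac34$, it is at most $8e^{-50q}\le\Phi(-\sqrt q)$, which means $f_\xi(\x)=r$. So $f_\xi(\x)$ has conditional mean at least $r/2$. Similarly, its conditional mean is at most $-r/2$ when $y\le-10\sqrt q$.

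Take $\psi(y)=\operatorname{sign}(y)\min\{1,\sigma(|y|-10\sqrt q)\}$. The left side of \eqref{eq:test} is then at least $r\beta/2$, and $\beta\ge\Phi(-11\sqrt q)\ge e^{-Cq}$. Lemma \ref{lem:test} applies if $C_4$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
It suffices to find $r\ge cR'$ and $f\in\Lip$ with $|f|\le r$ and $\dist_p(f,\NN(N,L))\ge cr$. Indeed, by concavity, $\omega(r)f/(2r)$ has modulus at most $\omega$, and $\omega(r)\ge c\,\omega(R')$. Let $P=CN^2L^2t\le Ce^{3t}$.

If $t\ge d$, use Proposition \ref{prop:balls} with $n=d$. If $t<d$, the same proposition with $n=\lceil\max\{t,q\}\rceil$ gives $r\ge c\min\{\sqrt q,q/\sqrt t\}$. This is enough unless $q\le t$ and $\ell$ exceeds a constant of our choice.

In that remaining case, take $k=\lceil At/\ell\rceil$ with $A$ a large constant. Since $\ell\le\ln(ed)\le t$, we have $k\le2At/\ell$. For large $\ell$, this gives $\ln(d/k)\ge\ell/2$. Hence $P(k/d)^{k/2}\le Ce^{3t-At/4}\le e^{-C_4q}$, and Proposition \ref{prop:field} gives $r\ge c\sqrt{q\ell/t}$. The larger of the two values of $r$ is at least $cR'$.
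\end{proof}

\section{Proof of Theorem \ref{thm:aux}}\label{sec:aux}

We split $f$ into pieces with the heat semigroup. Each piece has Gaussian tails and is exponentially close to $V_k$ in $L^2$. Clipping converts this $L^2$-estimate into an $L^p$-estimate.

If $k<\max\{p,2\}$, then $k\le q$, and zero coefficients give the error $\sqrt q\le q/\sqrt k$. Otherwise $q=p$. Replacing $p$ by $\max\{p,2\}$, it then suffices to obtain the error $(7p+1)/\sqrt k$ for $2\le p\le k$.

\step{1}{Decompose $f$ by scale.}
Extend $f$ to a $1$-Lipschitz function on $\R^d$ that is even and $2$-periodic in each variable. Put $T_sf(\x)=\E f(\x+\sqrt s\bm Z)$. Then $T_s$ contracts every $L^r$-norm, and $T_se_{\m}=e^{-\pi^2s|\m|^2/2}e_{\m}$. For smooth $f$,
\[
f(\x+\sqrt s\bm Z)-f(\x)=\sqrt s\int_0^1\nabla f(\x+u\sqrt s\bm Z)\cdot\bm Z\,du.
\]
If $\x$ is uniform on the torus $(\R/2\Z)^d$, then $\x+u\sqrt s\bm Z$ is independent of $\bm Z$, so the integrand has $L^r$-norm at most $\gamma_r$. By evenness, and by mollification for general $f$,
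\begin{equation}\label{eq:heat}
\|f-T_sf\|_r\le\sqrt{rs},\qquad r\ge1.
\end{equation}
Let $r_j=2^jp$ and $s_j=r_j/k$, and let $J$ be the first index with $s_J\ge1$. Then $J+1\le k$. Put $u_j=f-T_{s_j}f$ for $0\le j<J$, put $u_J=f$, and let $f_j=T_{s_j}u_j$. By \eqref{eq:heat} and (F1),
\[
\sum_{j=0}^Jf_j=T_{s_0}f,\qquad\|f-T_{s_0}f\|_p\le p/\sqrt k,\qquad\|f_j\|_r\le\|u_j\|_r\le\sqrt{rs_j}.
\]

\step{2}{Project and clip each piece.}
Let $g_j$ be the orthogonal projection of $f_j$ onto $V_k$. Then $\|g_j\|_2\le\|f\|_2\le1$ and $\|f_j-g_j\|_2^2\le2s_je^{-r_j}$. With $M_j=e\sqrt{r_js_j}=e2^jp/\sqrt k$, we obtain
\begin{align*}
\|f_j-[f_j]_{M_j}\|_p^p&\le M_j^{p-r_j}\|f_j\|_{r_j}^{r_j}\le M_j^pe^{-r_j},\\
\|[f_j]_{M_j}-[g_j]_{M_j}\|_p^p&\le(2M_j)^{p-2}\|f_j-g_j\|_2^2\le(2M_j)^pe^{-r_j}.
\end{align*}
Therefore
\[
\Big\|f-\sum_{j=0}^J[g_j]_{M_j}\Big\|_p\le\frac p{\sqrt k}\Big(1+3e\sum_{j\ge0}2^je^{-2^j}\Big)\le\frac{7p}{\sqrt k}.
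\]

\step{3}{Replace the cosines by ramps.}
Every $g\in V_k$ can be written as
\begin{equation}\label{eq:ridge}
g(\x)=\sum_{\m\in\Z^d,\ |\m|^2\le k}a_{\m}\cos(\pi\m\cdot\x),\qquad\sum_{\m}a_{\m}^2=\|g\|_2^2,
\end{equation}
with $a_{\m}=2^{-|\m|_0/2}\hat g(|m_1|,\dots,|m_d|)$. Since $\sum_i|m_i|\le k$, there are at most $2^k\binom{d+k}k\le D$ terms, and $|\m\cdot\x|\le k$ on the cube.

Replace $\cos\pi y$ by its piecewise linear interpolant on $[-k,k]$ with mesh $1/D$. The error is at most $2/D^2$, and the interpolant is a combination of $2kD+1$ ramps with coefficients in $[-1,1]$. Thus each $g_j$ is within $2/D$, uniformly, of a combination of at most $D^3$ fixed ramps with coefficients in $[-1,1]$. As $D\ge10^k$, the total additional error is at most $2k/D\le1/\sqrt k$. Relabeling the pieces and padding with zeros proves the theorem. \qed

\section{Approximation by networks of polynomial size}\label{sec:poly}

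For $NL=d^a$ with $a\ge p$, Theorem \ref{thm:main} gives an error of order $p/\sqrt a$. To reach $\sqrt{p/a}$, with the exact constant, we apply a general outer function to a few polynomials adapted to $f$. The following theorem is proved in Section \ref{sec:structure}.

\begin{theorem}\label{thm:structure}
Given $k\in\N^+$, $p\in[1,\infty)$, and $\eta>0$, there is $B=B(k,p,\eta)$ with the following property. For all $d$ and all $f\in\Lip$ with $\int f=0$, we have
\[
\|f-\Psi(h_1,\dots,h_b)\|_p\le\frac{\gamma_p}{\pi\sqrt{k+1}}+\eta
\]
for some $b\le B$ and some functions $h_i$ and $\Psi$ such that
\begin{enumerate}[(i)]
\item $h_i\in\operatorname{span}\{e_{\m}:|\m|_0\le k,\ |\m|^2\le B\}$ and $\|h_i\|_2\le B$;
\item $\Psi$ is a linear combination of at most $B$ ramps on $\R^b$, with all parameters bounded by $B$.
\end{enumerate}
\end{theorem}

The function $\Psi$ is bounded and Lipschitz, with constants independent of $d$. Hence we may perturb the $h_i$ by a sufficiently small amount in $L^2$, independent of $d$, at the cost of another $\eta$. In this section, the constants in $\calO(\cdot)$ may depend on the fixed parameters, but not on $d$ or $f$.

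\subsection{Proof of Theorem \ref{thm:exact}}

The pseudo-dimension of $\NN(N,L)$ is at most $d^{2a+o(1)}$. So the lower bound in Theorem \ref{thm:exact} is the case $s=\lfloor2a\rfloor+1$ of the next proposition.

\begin{proposition}\label{prop:exactlower}
Fix $s\in\N^+$ and $p\in[1,\infty)$. If $\calF_d\subseteq L^p([0,1]^d)$ has pseudo-dimension $o(d^s)$, then $\liminf_d\sup_{f\in\Lip}\dist_p(f,\calF_d)\ge\gamma_p/(\pi\sqrt s)$.
\end{proposition}

\begin{proof}
Take
\[
G_\xi(\x)=\binom ds^{-1/2}\sum_{|S|=s}\xi_S\prod_{i\in S}c_1(x_i),\qquad\mu=\binom ds^{-1},
\]
and define $f_\xi$ by \eqref{eq:smooth} with fixed $\tau$ and $r$. The covariance of $G_\xi$ equals $\big(\frac1d\sum_ic_1(x_i)c_1(y_i)\big)^s+\calO(1/d)$.

Let $\bm X$ be uniform on the cube, and let $\bm Y=\bm X+\tau\bm Z$ and $\bm Y'=\bm X+\tau\bm Z'$ with independent Gaussian vectors. Put $\zeta=e^{-\pi^2s\tau^2/2}$. By the law of large numbers applied to the covariance, $(G_\xi(\bm X),G_\xi(\bm Y),G_\xi(\bm Y'))$ converges in law to
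\[
\big(W,\ \zeta W+\sqrt{1-\zeta^2}\,W',\ \zeta W+\sqrt{1-\zeta^2}\,W''\big),
\]
where $W,W',W''$ are independent standard Gaussian variables. With $H=\Phi\big(\zeta G_\xi(\bm X)/\sqrt{1-\zeta^2}\big)$, it follows that
\[
\E\big(\Theta_\xi(\bm X)-H\big)^2=\E\big[(1_{\{G_\xi(\bm Y)>0\}}-H)(1_{\{G_\xi(\bm Y')>0\}}-H)\big]\to0 .
\]
Hence $(f_\xi(\bm X),G_\xi(\bm X))$ converges in law to $([\theta W]_r,W)$, where $\theta=\tau\zeta/\sqrt{1-\zeta^2}$.

The last term in \eqref{eq:test} tends to zero. So the lower limit in question is at least $\E\big([\theta W]_r\psi(W)\big)/\|\psi(W)\|_{p'}$ for every nonzero, bounded, odd, Lipschitz $\psi$. Let $r\to\infty$ and take the supremum over $\psi$ to obtain $\theta\gamma_p$. Finally, $\theta\to1/(\pi\sqrt s)$ as $\tau\to0$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:exact}]
Let $k=\lceil a\rceil-1$, so that $1\le k<a$. Apply Theorem \ref{thm:structure} to $f-\int f$ with $2k$ in place of $k$. It remains to implement its $\calO(1)$ inner functions $h$. As $\Psi$ is bounded, a set of arbitrarily small measure may be ignored.

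\step{1}{Write $h$ as a quadratic form in $\calO(d^k)$ bits.}
Divide $[0,1]$ into $Q$ equal intervals, and let $\bar h$ be the average of $h$ on each resulting cube. The Poincar\'e inequality gives $\|h-\bar h\|_2\le\|\nabla h\|_2/(\pi Q)\le B^{3/2}/Q$. So we may replace $h$ by $\bar h$, with $Q$ independent of $d$.

Let $\bm u\in\{0,1\}^M$, $M=\calO(d^k)$, list the indicators of all events that prescribe the intervals of at most $k$ coordinates. Each term of $\bar h$ involves at most $2k$ coordinates, so $\bar h=\bm u^T\bm A\bm u$ for a matrix with entries bounded by $d^{\calO(1)}$. Round the entries to multiples of $1/(dM^2)$, which changes $\bar h$ by at most $1/d$. After rescaling and separating signs, it suffices to evaluate $\calO(1)$ forms $\bm u^T\bm A\bm u$ in which $\bm A$ has nonnegative integer entries and row sums less than $2^w$, where $w=\calO(\ln d)$.

Outside a trifling region, the indicators of the $Qd$ intervals are linear combinations of $\calO(d)$ neurons in the first layer. Each $u_i$ is a conjunction of these indicators, and one further neuron computes it.

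\step{2}{Evaluate the forms when $N\ge C'M$, with $C'$ large and independent of $d$.}
The second layer computes $\bm u$. The third computes the products
\[
u_i(\bm A\bm u)_i=\sigma\big((\bm A\bm u)_i-2^w(1-u_i)\big).
\]
The fourth applies $\Psi$.

\step{3}{Evaluate the forms when $N<C'M$.}
We store several integers in one neuron, as in \cite{VYS}, and read them by bit extraction \cite{BMM}. Let $n=\lfloor c'N\rfloor$ with $c'>0$ small, and let $T=\lceil M/n\rceil=\calO(M/N)$. Pad with zeros, and index vectors by pairs $(j,i)$ with $1\le j\le T$ and $1\le i\le n$. The indicators of the intervals are carried through all layers by $\calO(d)=o(N)$ neurons. The $n$ numbers
\[
z_i=\sum_{j=1}^T2^{-wj}(\bm A\bm u)_{j,i}\in[0,1)
\]
are linear in $\bm u$. They are accumulated in $\calO(T)$ layers by computing $n$ entries of $\bm u$ at a time.

The binary expansion of $z_i$ consists of the expansions of the integers $(\bm A\bm u)_{j,i}$. Its first bit is
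\[
\theta=\sigma\big(2^{Tw}(z_i-\tfrac12)+1\big)-\sigma\big(2^{Tw}(z_i-\tfrac12)\big),
\]
and replacing $z_i$ by $2z_i-\theta$ exposes the next bit. Whenever a bit $\theta$ of $(\bm A\bm u)_{j,i}$ is read, we add $\theta u_{j,i}=\sigma(\theta+u_{j,i}-1)$ to a running sum, weighted by the appropriate power of $2$. This yields $\bm u^T\bm A\bm u$. The total width is $\calO(n+d)\le N$, and the depth is $\calO(Tw)=\calO(d^k\ln d/N)=o(L)$.

Letting $d\to\infty$ and then $\eta\to0$ gives the bound $\gamma_p/(\pi\sqrt{2k+1})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:depth}}

\begin{proof}[Proof of (i)]
Apply Theorem \ref{thm:structure}, and write each inner function $h$ in the form \eqref{eq:ridge}. It has $\calO(d^k)$ terms, each involving at most $k$ coordinates.

Let $\tilde c$ be the piecewise linear interpolant of $\cos\pi y$ with mesh $1/Q$, $Q\ge2$, rescaled so that its first Fourier coefficient is $1$. Its Fourier series is $\cos\pi y+\sum_ll^{-2}\cos l\pi y$, where $l>1$ runs over the integers congruent to $\pm1$ modulo $2Q$. Replacing $\cos(\pi\m\cdot\x)$ by $\tilde c(\m\cdot\x)$ for all $\m\ne\bm0$ changes $h$ by $\sum_ll^{-2}(h(l\x)-\int h)$. Since $e_{\m}(l\x)=e_{l\m}(\x)$, this change has $L^2$-norm at most $CQ^{-2}\|h\|_2$.

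We may thus fix $Q$ independently of $d$. Each $\tilde c(\m\cdot\x)$ is a combination of $\calO(1)$ neurons with bounded parameters and at most $k$ inputs each. These neurons form the first hidden layer, and $\Psi$ forms the second.
\end{proof}

For (ii), we compose a function that is far from all low-degree polynomials with several inner products. Targets built from one inner product were used by Daniely \cite{Daniely}.

\begin{proof}[Proof of (ii)]
\step{1}{Construct a test polynomial in Gaussian space.}
Let $n=\lceil\max\{p,8k\}\rceil$, and let $\nu$ be the standard Gaussian measure on $\R^n$. The space $\Pi$ of polynomials of degree at most $n$ has dimension, and hence pseudo-dimension, at most $4^n$. Proposition \ref{prop:balls} gives a bounded $1$-Lipschitz $F$ with $\dist_p(F,\Pi)>\epsilon:=cp/\sqrt n$.

By duality, there is $U$ that annihilates $\Pi$ and satisfies $\|U\|_{L^{p'}(\nu)}=1$ and $\int UF\,d\nu>\epsilon$. Polynomials are dense in $L^{p'}(\nu)$, and the orthogonal projection onto $\Pi$ is bounded on that space. So we may take $U$ to be a finite sum $\sum_{\bm\alpha}U_{\bm\alpha}\prod_iH_{\alpha_i}(y_i)$ over indices with $\sum_i\alpha_i>n$. Here $H_j$ are the monic Hermite polynomials.

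\step{2}{Transfer $F$ and $U$ to the cube.}
Let $D=\lfloor d/(2n)\rfloor$, and label $2nD$ of the coordinates as $x_{il},x'_{il}$, with $i\le n$ and $l\le D$. Unused coordinates are counted as part of $\x$. For arbitrary signs $\epsilon_{il}$, put
\[
z_{il}=\epsilon_{il}\,c_1(x_{il})\,c_1(x'_{il}),\qquad S_{ij}=j!\,D^{-j/2}\sum_{l_1<\dots<l_j}z_{il_1}\cdots z_{il_j},\qquad S_{i0}=1.
\]
The $z_{il}$ are independent, symmetric, and bounded, with variance $1$. Also $|\nabla z_{il}|\le2\pi$. Define
\[
f=\frac1{2\pi}F(S_{11},\dots,S_{n1})\in\Lip,\qquad u=\sum_{\bm\alpha}U_{\bm\alpha}\prod_iS_{i\alpha_i}.
\]
As $d\to\infty$, the power sums $D^{-j/2}\sum_lz_{il}^j$ tend to $1$ for $j=2$ and to $0$ for $j\ge3$. Newton's identities then give $S_{ij}-H_j(S_{i1})\to0$ in every $L^r$, $r<\infty$. By the central limit theorem, $\|u\|_{p'}\to1$ and $\lim\int uf>\epsilon/(2\pi)$. These quantities do not depend on the signs. By H\"older's inequality, it remains to show that $\int u\phi\to0$ for the approximants $\phi$.

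\step{3}{Estimate the correlation of $u$ with $\calF_d$.}
We have $u=\sum_{\m}u_{\m}e_{\m}(\x)e_{\m}(\x')$, with $\m\in\{0,1\}^{nD}$ and $\delta:=\max|u_{\m}|=\calO(d^{-(n+1)/2})$. Bessel's inequality gives $|\int u\,a(\x)b(\x')|\le\delta\|a\|_2\|b\|_2$.

Consider one hidden layer. All its preactivations lie in $[-M,M]$, where $M=2d^{k+1}$. On this interval, $\sigma$ is a sum of complex exponentials whose coefficients have total modulus at most $CM$. An exponential of an affine function has the form $a(\x)b(\x')$. Since $\int u=0$, we get $|\int u\phi|\le C\delta d^{3k+1}\to0$, uniformly over $\phi\in\calF_d$.

Now consider a linear space $\calF_d\subseteq L^p\subseteq L^2$, with orthogonal projection $\mathcal Q$. For independent random signs, the $u_{\m}$ are uncorrelated. Hence $\E\|\mathcal Qu\|_2^2\le\delta^2d^k\to0$, and we can choose signs with $\|\mathcal Qu\|_2\to0$. A best $L^p$-approximant $\phi$ of $f$ satisfies $\|\phi\|_2\le2\|f\|_\infty=\calO(1)$, so again $\int u\phi\to0$.

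In both cases the lower limit is at least $\epsilon/(2\pi)\ge c\min\{\sqrt p,p/\sqrt k\}$.
\end{proof}

\section{Proof of Theorem \ref{thm:structure}}\label{sec:structure}

Section \ref{sec:ideas} explains the strategy and states a proposition. Section \ref{sec:proofstructure} deduces the theorem from it, and Section \ref{sec:proofprop} proves the proposition.

\subsection{Key ideas of proving Theorem \ref{thm:structure}}\label{sec:ideas}

We repeatedly split the polynomial components of $f$ into products on disjoint sets of coordinates. This expresses $f$ approximately through inner functions $\bm h$ of degree at most $k$ and inner functions $\bm g$ of higher degree that cannot be split. Here degree means the number of coordinates in each term.

The gradients of the $g_i$ turn out to have nearly constant length, and to be nearly orthogonal to all the other gradients at most points. It follows that $\bm g$ is nearly Gaussian and independent of $\bm h$. It also follows that $f$ is Lipschitz in $\bm g$ with the small constant $1/(\pi\sqrt{k+1})$. Averaging over $\bm g$ and applying (F1) gives the theorem.

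Decompositions of this type for Gaussian polynomials are due to Kane \cite{Kane} and to De and Servedio \cite{DS}. De, Mossel, and Neeman \cite{DMN} used them for dimension reduction. The link between small contractions, constant gradients, and Gaussian limits comes from fourth moment theorems \cite{deJong,NP,Ledoux}. The step we add is to transfer the pointwise Lipschitz bound to the Gaussian inner variables. We prove the versions needed on the cube directly.

Let $\|g\|_\square$ be the supremum of $|\int g\,ab|$ over functions $a,b$ that have mean zero, have $L^2$-norm at most $1$, and depend on disjoint sets of coordinates.

\begin{proposition}\label{prop:gradient}
Let $g,h\in V_\kappa$ and $s\ge2$. Suppose that $\hat g(\m)=0$ unless $|\m|_0=s$, and that $\hat h(\m)=0$ unless $|\m|_0\le s$. Then
\[
\Big\|\nabla g\cdot\nabla h-\int\nabla g\cdot\nabla h\Big\|_2\le C_\kappa\|g\|_\square\|h\|_2,
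\]
where $C_\kappa$ depends only on $\kappa$.
\end{proposition}

\subsection{Proof of Theorem \ref{thm:structure}}\label{sec:proofstructure}

Suppose that the theorem fails. Then for each $n$ there are a dimension $d_n$ and a $1$-Lipschitz function $f_n$ on $[0,1]^{d_n}$, of mean zero, for which $B=n$ does not suffice. All limits in $n$ are taken along a fixed nonprincipal ultrafilter.

\step{1}{Express $f_n$ through finitely many inner functions.}
Let $\mathcal P$ consist of the sequences $g=(g_n)$ of functions on $[0,1]^{d_n}$ that are bounded in $L^2$ and lie in $V_\kappa$ for some $\kappa$ independent of $n$. By (F2) and $V_\kappa V_\kappa\subseteq V_{4\kappa}$, the set $\mathcal P$ is an algebra. We equip it with all the seminorms $\lim\|g_n\|_r$, $r<\infty$. Multiplication is continuous by H\"older's inequality.

Let $\calH_{s,j}\subseteq\mathcal P$ consist of the sequences that involve only indices with $|\m|_0=s$ and $|\m|^2=j$. Modulo null sequences, this is an ultraproduct of Hilbert spaces. It is therefore a Hilbert space, with inner product $\lim\int g_nh_n$. Call an element of $\calH_{s,j}$
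\begin{itemize}
\item \emph{low} if $s\le k$;
\item \emph{split} if it equals $ab$, where $a\in\calH_{s',j'}$, $b\in\calH_{s-s',j-j'}$, $0<s'<s$, and $a_n,b_n$ depend on disjoint sets of coordinates for every $n$;
\item \emph{regular} if $s>k$ and it is orthogonal to all split elements.
\end{itemize}
A regular element satisfies $\lim\|g_n\|_\square=0$. Indeed, choose nearly optimal $a_n,b_n$ in the definition of $\|g_n\|_\square$, and decompose them according to $|\m|_0$ and $|\m|^2$. Only finitely many products of components contribute to $\int g_na_nb_n$, and each of these products is split.

Let $\mathcal A$ be the closure in $\mathcal P$ of the algebra generated by the low and the regular elements. We claim that $\calH_{s,j}\subseteq\mathcal A$ for all $s,j$. This is clear for $s\le k$. For $s>k$, the split elements lie in $\mathcal A$ by induction on $s$. Every element of $\calH_{s,j}$ is a regular element plus an $L^2$-limit of linear combinations of split elements. By (F2), this limit holds in all the seminorms, which proves the claim. Hence $\mathcal A=\mathcal P$.

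Since $\sum\pi^2|\m|^2\hat f_n(\m)^2=\|\nabla f_n\|_2^2\le1$, the $L^2$-distance from $f_n$ to $V_\kappa$ is at most $1/(\pi\sqrt\kappa)$. So for any $\delta>0$ there are regular elements $\bm g=(g_1,\dots,g_a)$, low elements $\bm h=(h_1,\dots,h_b)$, and a polynomial $P$ with
\begin{equation}\label{eq:P}
\lim\|f_n-P(\bm g_n,\bm h_n)\|_2\le\delta .
\end{equation}
Distinct spaces $\calH_{s,j}$ are orthogonal. By Gram--Schmidt within each of them, we may assume that the $g_i$ are orthonormal.

\step{2}{Identify the limiting law.}
The laws of $(f_n,\bm g_n,\bm h_n)$ have uniformly bounded moments of each order. They therefore converge, together with their moments, to the law of a random vector $(F,\bm G,\bm H)$.

We have $-\Delta g_{i,n}=\lambda_ig_{i,n}$ with $\lambda_i\ge\lambda:=\pi^2(k+1)$. Apply Proposition \ref{prop:gradient} to each pair below, with the member of larger $s$ in the role of $g$. It gives
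\begin{equation}\label{eq:grad}
\nabla g_{i,n}\cdot\nabla g_{l,n}\to\lambda_i1_{\{i=l\}},\qquad\nabla g_{i,n}\cdot\nabla h_{l,n}\to0\qquad\text{in }L^2.
\end{equation}
Take $\bm w\in C_c^\infty(\R^a;\R^a)$ and $0\le\chi\in C_c^\infty(\R^b)$, and put
\[
\bm v_n=\chi(\bm h_n)\sum_i\lambda_i^{-1}w_i(\bm g_n)\nabla g_{i,n},\qquad\mathcal S\bm w(\y)=\dv\bm w(\y)-\y\cdot\bm w(\y).
\]
By the chain rule and \eqref{eq:grad}, both
\[
\dv\bm v_n-\chi(\bm h_n)\,\mathcal S\bm w(\bm g_n)\qquad\text{and}\qquad|\bm v_n|^2-\chi(\bm h_n)^2\sum_i\lambda_i^{-1}w_i(\bm g_n)^2
\]
tend to zero in $L^2$. The normal component of $\bm v_n$ vanishes on the boundary of the cube. Thus $\int\dv\bm v_n=0$ and $|\int f_n\dv\bm v_n|\le\int|\bm v_n|$. Passing to the limit gives
\begin{align}
\E\big[\chi(\bm H)\,\mathcal S\bm w(\bm G)\big]&=0,\label{eq:stein}\\
\big|\E\big[F\chi(\bm H)\,\mathcal S\bm w(\bm G)\big]\big|&\le\lambda^{-1/2}\,\E\big[\chi(\bm H)\,|\bm w(\bm G)|\big].\label{eq:lip}
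\end{align}
Let $\varphi$ be the standard Gaussian density on $\R^a$, so that $\varphi\,\mathcal S\bm w=\dv(\varphi\bm w)$. By \eqref{eq:stein}, the measure $\E[\chi(\bm H)1_{\{\bm G\in\cdot\}}]$, divided by $\varphi$, has zero distributional gradient. Hence $\bm G$ is standard Gaussian and independent of $\bm H$.

\step{3}{Average over the Gaussian variables.}
Write $\E[F\mid\bm G,\bm H]=U(\bm G,\bm H)$. Since $\chi\ge0$ is arbitrary, \eqref{eq:lip} implies
\[
\Big|\int U(\y,\bm z)\dv(\varphi\bm w)(\y)\,d\y\Big|\le\lambda^{-1/2}\int|\varphi\bm w|\,d\y
\]
for almost every $\bm z$ under the law of $\bm H$. By using a countable dense family of fields $\bm w$, we can make the exceptional set independent of $\bm w$. So, for almost every $\bm z$, the distributional gradient of $U(\cdot,\bm z)$ is bounded by $\lambda^{-1/2}$. Applying (F1) conditionally on $\bm H$ yields
\[
\big\|U(\bm G,\bm H)-\E[F\mid\bm H]\big\|_p\le\gamma_p/\sqrt\lambda .
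\]
If there are no regular elements in \eqref{eq:P}, the left side is simply zero.

By \eqref{eq:P}, we have $\|F-U(\bm G,\bm H)\|_2\le\delta$. By (F1), the $L^{2p}$-norm of this difference is at most $2\sqrt{2p}$. So its $L^p$-norm is at most $\eta/3$ if $\delta$ is small in terms of $p$ and $\eta$.

\step{4}{Choose the outer network.}
Linear combinations of ramps are dense in $L^p$ of any finite measure on $\R^b$, because the ramp is a bounded nonconstant activation \cite[Theorem 1]{Hornik}. Choose such a combination $\Psi$ with $\|\E[F\mid\bm H]-\Psi(\bm H)\|_p<\eta/3$. Then
\[
\lim\|f_n-\Psi(\bm h_n)\|_p=\|F-\Psi(\bm H)\|_p<\frac{\gamma_p}{\pi\sqrt{k+1}}+\eta .
\]
The number $b$, the network $\Psi$, and the bounds on $\bm h_n$ do not depend on $n$. Hence $B=n$ does suffice for some large $n$, a contradiction. \qed

\subsection{Proof of Proposition \ref{prop:gradient}}\label{sec:proofprop}

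Put $u=\nabla g\cdot\nabla h-\int\nabla g\cdot\nabla h$. The identity $2\nabla g\cdot\nabla h=\Delta(gh)-g\Delta h-h\Delta g$ shows that $u\in V_{4\kappa}$ and that
\begin{equation}\label{eq:triple}
\|u\|_2^2=\frac{\pi^2}2\sum_{\m,\m',\m''}\hat g(\m)\hat h(\m')\hat u(\m'')\big(|\m|^2+|\m'|^2-|\m''|^2\big)\int e_{\m}e_{\m'}e_{\m''}.
\end{equation}
All supports here have at most $4\kappa$ elements. The integral is bounded by $C_\kappa$, and it vanishes if some coordinate belongs to exactly one of the three supports. We divide the remaining terms into two groups and bound each by $C_\kappa\|g\|_\square\|h\|_2\|u\|_2$.

\case{1}{The three supports have a nonempty common part $D$.}
Let $G(S)^2$ be the sum of $\hat g(\m)^2$ over the indices with support $S$, and put $G_D^2=\sum_{S\supseteq D}G(S)^2$. Define $H$ and $U$ in the same way from $h$ and $u$. Each support carries at most $C_\kappa$ indices. So these terms contribute at most
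\[
C_\kappa\sum_{D\ne\emptyset}\ \sum_{A_1,A_2,A_3}G(D\cup A_1\cup A_2)\,H(D\cup A_1\cup A_3)\,U(D\cup A_2\cup A_3),
\]
where the four sets are pairwise disjoint. The inner sum is at most the trace of a product of three nonnegative matrices, and hence at most the product of their Frobenius norms. This product is at most $C_\kappa G_DH_DU_D$. By Cauchy--Schwarz, $\sum_DH_DU_D\le C_\kappa\|h\|_2\|u\|_2$.

It remains to bound $G_D$. For $i\in D$, we have $G_D^2\le\sum_{1\le l\le\sqrt\kappa}\|b_l\|_2^2$, where $b_l=\int_0^1g\,c_l(x_i)\,dx_i$. The function $b_l$ does not depend on $x_i$, and it has mean zero because $s\ge2$. Testing $g$ against $c_l(x_i)b_l$ gives $\|b_l\|_2\le\|g\|_\square$. Thus $G_D\le C_\kappa\|g\|_\square$.

\case{2}{The three supports have no common element.}
By orthonormality, the integral in \eqref{eq:triple} vanishes unless
\[
\m=\bm\alpha+\bbeta,\qquad\m'=\bm\alpha+\bm\gamma,\qquad\m''=\bbeta+\bm\gamma,
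\]
where $\bm\alpha,\bbeta,\bm\gamma$ have disjoint supports. The corresponding term is $\pi^2|\bm\alpha|^2\hat g(\m)\hat h(\m')\hat u(\m'')$, so we may assume $\bm\alpha\ne\bm0$. We may also assume $\bbeta\ne\bm0$. Otherwise $|\bm\alpha|_0=s$, which forces $\bm\gamma=\bm0$ and $\hat u(\m'')=\hat u(\bm0)=0$.

Color the coordinates independently and uniformly with three colors. The supports of $\bm\alpha$, $\bbeta$, and $\bm\gamma$ receive the colors $1$, $2$, and $3$, respectively, with probability $3^{-|\bm\alpha+\bbeta+\bm\gamma|_0}$. So the contribution of these terms is the expectation of
\[
\sum_{\bm\alpha\ne\bm0,\ \bbeta\ne\bm0,\ \bm\gamma}\hat g(\bm\alpha+\bbeta)\cdot\Big(\pi^2|\bm\alpha|^2\,3^{|\bm\alpha|_0}\hat h(\bm\alpha+\bm\gamma)\Big)\cdot\Big(3^{|\bbeta+\bm\gamma|_0}\hat u(\bbeta+\bm\gamma)\Big),
\]
where each index now ranges freely over the vectors supported on its own color. This sum is the trace of a product of three matrices. The first has operator norm at most $\|g\|_\square$. The other two have Frobenius norms at most $C_\kappa\|h\|_2$ and $C_\kappa\|u\|_2$.

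Adding the two cases gives $\|u\|_2^2\le C_\kappa\|g\|_\square\|h\|_2\|u\|_2$, as required. \qed

\section{Conclusion and future work}\label{sec:conclusion}

We have given an $L^p$-approximation rate for continuous functions that is explicit in the dimension, for $p<\infty$, width at least $C_0d$, and depth at least $C_0$. For fixed $p$, it is optimal up to constants at all sizes below $\exp(e^d)$. For Lipschitz functions and networks of polynomial size with $N/d\to\infty$, we located the critical exponent of $d$ within $\frac12$ and found the exact limiting error on a range of exponents. The order of this exponent is attained by two hidden layers. For large $p$, it is attained neither by linear methods nor by one hidden layer with weights bounded by the size.

Several points are not settled here. For $t<d$, the bounds in Theorems \ref{thm:main} and \ref{thm:lower} can differ by a factor $\min\{\sqrt q,\sqrt\ell\}$. Theorem \ref{thm:exact} shows that the lower bound has the right order for polynomial sizes, but our proof gives no explicit value of $B$ and does not cover intermediate sizes. The factor $t^{1/d}$ for very large networks also remains. The two bounds in Theorem \ref{thm:exact} differ for $k+\frac12\le a\le k+1$. One obstacle is that we do not know how to evaluate polynomials of degree $2k+1$ with about $d^{k+1/2}$ neurons at every depth. Finally, it would be interesting to remove the bound on the weights in Theorem \ref{thm:depth}(ii), and to extend Theorem \ref{thm:structure} to other convex domains.

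\end{document}
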